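# Safe and Tight Linear Programs for Interval Constraints: Upper and Lower Bounds on Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rigorous methods for global optimization must relax linear constraints with interval coefficients into ordinary linear programs. Relaxing each term separately is cheap but can be very weak, while the exact convex hull is described with $2^n$ copies of the system, where $n$ is the number of variables with uncertain coefficients. This paper studies the range between these extremes. A safe linear program is called $\gamma$-tight if it projects into the convex hull of the solutions obtained when all radii are multiplied by $\gamma$. Assume that the $n$ variables are bounded and that the uncertainty on the left of each row is at most $\kappa$ times the uncertainty on its right. For $8\le\gamma\le n$, the paper constructs a $\gamma$-tight program whose size is a polynomial times $\exp(O((n/\gamma)\log\gamma\,\log(n\kappa)))$. It also proves, without complexity assumptions, that $\exp(\Omega((n/\gamma)/\log(n/\gamma)))$ inequalities may be needed when $n/\gamma$ is large. Hence, when $\kappa$ and the dimensions are polynomial in $n$, the logarithm of the optimal worst-case size is $n/\gamma$ up to polylogarithmic factors. For $\gamma=4n+1$, polynomial size suffices with no assumption on the system. Without new variables, a single interval coefficient can force exponential size for any given $\gamma$.

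## 1 Introduction

Branch and bound algorithms for global optimization obtain their bounds from linear relaxations. For the bounds to be rigorous, the relaxations must keep every solution of the original problem, although their coefficients are only known to lie in intervals. These intervals come from uncertain data, from rounding errors, and from enclosures of the slopes of nonlinear functions. Once they are replaced by floating-point numbers, duality gives rigorous bounds [15].

Borradaile and Van Hentenryck [7] perform this replacement one term at a time (see also Beaumont [4]). They compare the available estimators of a term and select the tightest, under the rule that no variable is added. This leaves open how close a safe linear program can come to the interval system as a whole, and how much is gained by adding variables.

Deciding whether an interval system has a solution is NP-hard [11, 12]. Its convex hull can be described by Balas's formulation [1], with one copy of the system for each of $2^n$ orthants. To compare smaller programs, we measure tightness as a backward error: by what factor $\gamma$ must the radii be enlarged to account for everything that the program admits? Ben-Tal and Nemirovski [5] use this kind of measure for safe approximations of robust constraints. For the singularity of square matrices, Rump [16] obtained a factor $O(n)$, and Zhang [19] recently applied Ball's plank theorem [2] to a related conjecture of Rump. These results concern a single number attached to a matrix. Here one linear program must serve all objective functions, and its existence does not follow from an algorithm that handles one objective at a time.

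The paper makes three contributions.

1. It constructs $\gamma$-tight safe programs of size $\exp(O((n/\gamma)\log\gamma\,\log(n\kappa)))$ times a polynomial, for $8\le\gamma\le n$ (Theorem 4). The uncertain variables must be bounded, and the ratio $\kappa$ of Definition 4 must be finite. If some uncertain row has an exact right-hand side, the construction still applies with an additive tolerance. The underlying result (Theorem 3) holds for every polyhedron with $n$ bounded absolute value constraints.
2. It shows that the exponent $n/\gamma$ is optimal up to polylogarithmic factors for polynomially bounded $\kappa$ and dimensions (Theorem 5). The lower bound is unconditional and applies to all linear programs, however they are found.
3. It determines the best factor achievable in polynomial size, up to logarithms. The factor $4n+1$ is achieved for all systems (Theorem 2), and $o(n/(\log n\log\log n))$ is impossible. Without new variables, no finite factor can be guaranteed in polynomial size (Theorem 6).

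We know of no earlier bounds on the size of $\gamma$-tight programs, other than those inherited from the exact convex hull. A trade-off of similar shape is known for a different question: level $k$ of the Sherali–Adams hierarchy approximates the maximum of a quadratic form on the cube within $\Theta(n/k)$ [13].

Our construction uses the moment variables of Sherali and Adams [17] and the sampling of constraints [9]. Its analysis draws on low-degree reweighting [3] and stochastic localization [10]. The new step is to replace branching by many weak branchings, and to show that their combined effect is captured by polynomials of degree about $n/\gamma$.

Section 2 gives the definitions. Section 3 presents two classes of safe programs, and Section 4 proves their tightness. Section 5 contains the lower bounds.

## 2 Definitions and Problem Statement

An interval system $\mathbf Ax\le\mathbf b$ has $m$ rows and $d$ variables, with $\mathbf A=[A-\Delta,A+\Delta]$ and $\mathbf b=[b-\beta,b+\beta]$. The endpoints are floating-point numbers. A variable is *uncertain* if its column of $\Delta$ is nonzero, and the uncertain variables are among $x_1,\dots,x_n$. Variable bounds and exact equations are written as rows of radius zero.

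**Definition 1 (Solution Sets).** *For $\gamma\ge1$, let $\Sigma_\gamma$ be the set of $x$ satisfying $A'x\le b'$ for some $A',b'$ with $|A'-A|\le\gamma\Delta$ and $|b'-b|\le\gamma\beta$.*

The solution set of the system is $\Sigma_1$. Choosing the most favorable endpoints gives Gerlach's description (see [11])

$$\Sigma_\gamma=\{x : Ax\le b+\gamma(\Delta|x|+\beta)\}.$$

**Definition 2 (Safe Linear Programs).** *A safe linear program is a system of linear inequalities in $x$ and possibly new variables, with floating-point coefficients, whose projection $P$ on $x$ contains $\Sigma_1$. Its size is the number of its variables and inequalities.*

**Definition 3 (Tightness of Safe Linear Programs).** *A safe linear program is $\gamma$-tight if $P\subseteq\operatorname{conv}\Sigma_\gamma$.*

For a $\gamma$-tight program, every objective $c$ satisfies

$$\inf_{x\in\Sigma_\gamma}c^Tx\ \le\ \inf_{x\in P}c^Tx\ \le\ \inf_{x\in\Sigma_1}c^Tx .$$

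The program therefore gives a rigorous bound, and this bound is at least as good as the exact answer for data that are $\gamma$ times less accurate.

**Definition 4 (Uncertainty Ratio).** *A system is bounded if it contains the rows $-U_j\le x_j\le U_j$, with $U_j>0$, for all $j\le n$. Its uncertainty ratio $\kappa$ is the least number, at least $1$, such that $\sum_{j\le n}\Delta_{ij}U_j\le\kappa\beta_i$ for every row $i$. If there is no such number, $\kappa=\infty$.*

If all entries of the uncertain rows have the same relative error, then $\kappa$ does not depend on that error.

**The Problem.** We seek the smallest size of a $\gamma$-tight safe program. It is convenient to work in a more general form. Let

$$Q=\{(x,y)\in\mathbb R^d\times\mathbb R^n : Ex+Fy\le f\}$$

be given by $m_Q$ inequalities, which include $-y_j\le x_j\le y_j$ for $j\le n$. Define

$$Q_{\gamma,\delta}=\{(x,y)\in Q : y_j\le\gamma|x_j|+\delta\ \text{ for all } j\le n\}.$$

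The set to be relaxed is $Q_{1,0}$, in which $y_j=|x_j|$. For an interval system, the remaining inequalities of $Q$ are

$$Ax-\sum_{j\le n}\Delta_jy_j\le b+\beta, \tag{1}$$

where $\Delta_j$ is column $j$ of $\Delta$. Then $Q_{1,0}$ projects onto $\Sigma_1$, and $Q_{\gamma,0}$ projects into $\Sigma_\gamma$.

No rounding is needed to write (1). With $x_j=p_j-q_j$ and $y_j=p_j+q_j$, we have $A_jx_j-\Delta_jy_j=(A_j-\Delta_j)p_j-(A_j+\Delta_j)q_j$, which uses only endpoints.

**Notations.** Let $C=\{(t,x,y): t\ge0,\ Ex+Fy\le tf\}$. This is a convex cone. The coordinates of a vector $z$ are written $t(z)$, $x_j(z)$ and $y_j(z)$. A vector $z\in C$ with $t(z)>0$ *represents* the point $(x(z),y(z))/t(z)$ of $Q$. A positive combination of such vectors represents a convex combination of their points.

We write $[n]=\{1,\dots,n\}$. Every function $\phi$ on $\{\pm1\}^n$ has a unique expansion $\phi=\sum_{S\subseteq[n]}\hat\phi(S)\chi_S$, where $\chi_S(s)=\prod_{j\in S}s_j$. Expectations and norms $\|\cdot\|_2$ on cubes refer to the uniform distribution.

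## 3 Safe Linear Programs with New Variables

This section describes two classes of programs and shows that they are safe. Both use the signs $s_j$ of the uncertain variables, which satisfy $s_jx_j=|x_j|$.

### 3.1 Moment Programs

The *moment program of order $r$* has a vector of variables $z_S\in\mathbb R^{1+d+n}$ for each $S\subseteq[n]$ with $|S|\le r$. The vector $z_S$ stands for $\chi_S(s)\,(1,x,y)$. The constraints are

$$z_\emptyset=(1,x,y),\qquad z_\emptyset\pm z_S\in C\quad\text{for } |S|\le r, \tag{2}$$

$$x_j(z_{S\triangle\{j\}})=y_j(z_S)\quad\text{whenever } |S|\le r\text{ and }|S\triangle\{j\}|\le r. \tag{3}$$

For a function $\phi$ of degree at most $r$, we write $z[\phi]=\sum_S\hat\phi(S)z_S$. The constraints (2) imply

$$\Big(\sum_S|\hat\phi(S)|\Big)z_\emptyset\pm z[\phi]\in C. \tag{4}$$

### 3.2 Sampled Programs

Branching on the sign of $x_j$ amounts to multiplying by $1+s_j$ or by $1-s_j$. A *weak branching* multiplies by $1\pm hs_j$, with $h$ of order $1/\gamma$. It moves $x_j$ by $\pm hy_j$, which is enough to leave the region $|x_j|<y_j/\gamma$. Later branchings may push $x_j$ back, but we will see that little more than $\gamma$ weak branchings per variable suffice. The product of all these factors is close, in mean square, to a polynomial of degree about $n\gamma h^2\approx n/\gamma$. The sampled program imposes a random selection of such polynomials.

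Fix an integer $\gamma$ with $8\le\gamma\le n$, and fix $0<\delta\le1$. Put

$$\lambda=\frac4\gamma,\qquad M=\Big\lceil\gamma\ln\frac{128\,n\gamma}{\delta^2}\Big\rceil,\qquad K=\lambda^2nM .$$

Let $r$ be the least even integer such that

$$\zeta:=\sqrt2\;2^{-r}e^{4K}\le\frac{\delta^2}{304\,n\gamma^2}. \tag{5}$$

Then $r\ge n/\gamma$ and $r=O((n/\gamma)\log(n/\delta))$. Let $D=\sum_{i\le r}\binom ni$ and $\eta=4^{-r}/D$. We have $D\le(e\gamma)^r$, because $D\le(en/r)^r$ if $r\le n$, and $D\le2^r$ otherwise.

A *tape* is an array $\xi\in\{\pm1\}^{n\times M}$. Let $T_r(u)=\sum_{i\le r}u^i/i!$, and associate with each tape the polynomial

$$\omega_\xi(s)=T_r\Big(\lambda\sum_{j,i}\xi_{ji}s_j\Big).$$

For a set $\Xi$ of tapes, the *sampled program* consists of (2), (3), and

$$z[\omega_\xi]\in C\qquad\text{for }\xi\in\Xi. \tag{6}$$

**Theorem 1 (Safety of Moment and Sampled Programs).** *Every point of $Q_{1,0}$ extends to a solution of the moment program of any order. For every choice of $\Xi$, it also extends to a solution of the sampled program.*

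*Proof.* Choose $s\in\{\pm1\}^n$ with $s_jx_j=y_j$, and put $z_S=\chi_S(s)(1,x,y)$. Each vector $z_\emptyset\pm z_S$ is $0$ or $2z_\emptyset$, which gives (2). Equation (3) follows from $s_jx_j=y_j$.

Finally, $z[\omega_\xi]=\omega_\xi(s)z_\emptyset$, so it suffices to show that $T_r$ is positive. As $r$ is even, $T_r$ attains its minimum at some $u$. There $T_{r-1}(u)=T_r'(u)=0$, so $u\ne0$ and $T_r(u)=u^r/r!>0$. □

The polynomial $r!\,\gamma^r\omega_\xi$ has integer coefficients with $O(r\log(nr))$ bits. A product by such an integer can be expressed by repeated doubling and addition, using one new variable per operation. Thus both programs can be written with only the coefficients of $Q$ and $0,\pm1$.

## 4 Tightness of Safe Linear Programs

### 4.1 Results on Moment Programs of Order One

This section uses Ball's plank theorem [2]. Let $\varphi_1,\dots,\varphi_N$ be linear functionals of norm one on a finite-dimensional real normed space, let $a_i\in\mathbb R$, and let $w_i>0$. The theorem states that there is a vector $\alpha$ of norm at most $\sum_iw_i$ with $|\varphi_i(\alpha)-a_i|\ge w_i$ for all $i$.

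**Theorem 2 (Tightness of the Moment Program of Order One).** *Every point $(x,y)$ admitted by the moment program of order one is a convex combination of two points of $Q_{4n+1,0}$. Hence every interval system has a $(4n+1)$-tight safe program of size $O(n(m+d))$.*

*Proof.* Write $z=z_\emptyset$. For $\alpha\in\mathbb R^n$, put $H(\alpha)=\sum_j\alpha_jz_{\{j\}}$. By (4), every linear form $\ell$ that is nonnegative on $C$ satisfies

$$|\ell(H(\alpha))|\le\|\alpha\|_1\,\ell(z). \tag{7}$$

Applying (7) to $y_j+x_j$ and to $y_j-x_j$ gives $|x_j(H(\alpha))|\le\|\alpha\|_1y_j$. Equation (3) gives $x_j(z_{\{j\}})=y_j$. So, whenever $y_j>0$, the functional $\varphi_j(\alpha)=x_j(H(\alpha))/y_j$ has norm one on $\ell_1^n$.

Apply Ball's theorem to these functionals, each taken twice, with centers $\pm x_j/y_j$ and widths $1/(2n+1)$. We obtain $\alpha$ with $\|\alpha\|_1\le2n/(2n+1)$ such that both vectors $z^\pm=z\pm H(\alpha)$ satisfy

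$$|x_j(z^\pm)|\ge\frac{y_j}{2n+1}\qquad\text{for all } j\le n .$$

By (7), these vectors lie in $C$, have $t(z^\pm)>0$, and satisfy

$$y_j(z^\pm)\le\frac{4n+1}{2n+1}\,y_j\le(4n+1)\,|x_j(z^\pm)| .$$

They therefore represent points of $Q_{4n+1,0}$, and $z^++z^-=2z$. □

### 4.2 Results on Sampled Programs

The plank theorem only handles forbidden regions whose relative widths add up to at most one. For $\gamma\ll n$, these widths add up to about $n/\gamma$. The next theorem covers this range.

**Theorem 3 (Tightness of Sampled Programs).** *Suppose that the inequalities of $Q$ include $y_j\le1$ for all $j\le n$. Let $\gamma$ be an integer with $8\le\gamma\le n$, and let $0<\delta\le1$. There is a sampled program of size*

$$(m_Qd)^{O(1)}\,\gamma^{O((n/\gamma)\log(n/\delta))}$$

*whose projection $L$ on $(x,y)$ satisfies $Q_{1,0}\subseteq L\subseteq\operatorname{conv}Q_{\gamma,\delta}$. Independent uniform tapes give such a program with probability at least $1/2$. The first inclusion always holds.*

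The proof has three steps. Lemma 1 shows that a solution satisfies (6) for almost all tapes. Lemma 2 shows that the solution responds to weak branchings almost as a true distribution would. Lemma 3 then uses weak branchings to decompose it.

Given a solution $(z_S)$, call a tape $\xi$ *bad* if $z[\omega_\xi]\notin C$.

**Lemma 1 (Sampling).** *Let $\eta'=\eta/(m_Q+1)$. There is a sample size $|\Xi|=O((D/\eta')\log(1/\eta'))$ for which, with probability at least $1/2$, every solution of the sampled program has at most a fraction $\eta$ of bad tapes.*

*Proof.* Consider all sets of tapes of the form $\{\xi:\sum_{|S|\le r}a_S\hat\omega_\xi(S)<0\}$, with $a\in\mathbb R^D$. They are preimages of homogeneous halfspaces of $\mathbb R^D$, so their VC dimension is at most $D$. By the $\varepsilon$-net theorem [6], with probability at least $1/2$ a sample of the stated size meets every such set of measure more than $\eta'$. Assume that it does.

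Let $(z_S)$ be a solution, and let $\ell\ge0$ be one of the $m_Q+1$ inequalities defining $C$. The set $\{\xi:\ell(z[\omega_\xi])<0\}$ has the above form, with $a_S=\ell(z_S)$, and it misses $\Xi$. Its measure is therefore at most $\eta'$. Summing over $\ell$ proves the lemma. □

From now on, fix such a sample and a solution $(z_S)$. On $C$ we have $|x_j|\le y_j\le t$. Hence (2) gives

$$|t(z_S)|\le1,\qquad|x_j(z_S)|\le1,\qquad|y_j(z_S)|\le1\qquad(j\le n). \tag{8}$$

Put $h=\tanh\lambda$. Since $\lambda\le1/2$, we have $1\ge h\ge\lambda-\lambda^3/3\ge3/\gamma$. The product of all the weak branchings on a tape is

$$W_\xi(s)=\prod_{j,i}(1+h\xi_{ji}s_j).$$

This function may have degree larger than $r$, so we extend the moments. For $j\le n$, define a linear functional $\mu_j$ on all functions on $\{\pm1\}^n$ by

$$\mu_j[\chi_S]=\begin{cases}y_j(z_S)&\text{if }|S|\le r,\\ x_j(z_{S\triangle\{j\}})&\text{if }|S\triangle\{j\}|\le r,\\0&\text{otherwise.}\end{cases}$$

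The first two cases agree by (3). We have $|\mu_j[\chi_S]|\le1$, and every $\phi$ of degree at most $r$ satisfies

$$y_j(z[\phi])=\mu_j[\phi],\qquad x_j(z[\phi])=\mu_j[s_j\phi]. \tag{9}$$

**Lemma 2 (Approximation).** *There are vectors $Z(\xi)\in C$, one for each tape, and a number $\nu\in[0,\zeta]$ with the following properties.*

(a) *The vector $H_0=(1+\nu)z_\emptyset-\mathbb E\,Z$ lies in $C$, and $t(H_0)\le3\zeta$.*

(b) *The error*
$$\operatorname{err}(\xi)=\sum_{j\le n}\Big(\big|y_j(Z(\xi))-\mu_j[W_\xi]\big|+\big|x_j(Z(\xi))-\mu_j[s_jW_\xi]\big|\Big)$$
*has expectation at most $4n\zeta$.*

*Proof.* Let $u(\xi)=\lambda\sum_{j,i}\xi_{ji}$ and $c=(\cosh\lambda)^{-nM}\le1$. For a function $\psi$ on tapes, write $\psi_\xi(s)=\psi\big((\xi_{ji}s_j)_{j,i}\big)$. The function $W=ce^u$ then gives $W_\xi$ as defined above, and $w=cT_r(u)$ gives $w_\xi=c\,\omega_\xi$.

We use the bounds

$$\mathbb E\,e^{a|u|}\le2e^{a^2K/2}\ \ (a\ge0),\qquad|T_r(u)|\le e^{|u|},\qquad|e^u-T_r(u)|\le2^{-r}e^{2|u|}.$$

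They give

$$\|w\|_2\le\sqrt2\,e^K,\qquad\|W-w\|_2\le\zeta. \tag{10}$$

Let $c_0=\mathbb E\,w$. All moments of $u$ are nonnegative, so $c_0\le\mathbb E\,W=1$. By (10), $c_0\ge1-\zeta$. Since $\mathbb E_\xi w_\xi(s)=c_0$ for every $s$, we have $\mathbb E\,z[w_\xi]=c_0z_\emptyset$.

Define $Z(\xi)=0$ if $\xi$ is bad, and $Z(\xi)=z[w_\xi]$ otherwise. Put $\nu_\xi=\sum_S|\hat w_\xi(S)|$ and $\nu=\mathbb E[\mathbf 1_{\rm bad}\nu_\xi]$. By Cauchy–Schwarz and Parseval's identity, $\mathbb E\,\nu_\xi^2\le D\|w\|_2^2$. Therefore

$$\nu\le\sqrt{\eta D}\,\|w\|_2\le\zeta .$$

For (a), observe that

$$H_0=(1-c_0)z_\emptyset+\mathbb E\big[\mathbf 1_{\rm bad}\,(\nu_\xi z_\emptyset+z[w_\xi])\big].$$

This vector lies in $C$ by (4), and $t(H_0)\le\zeta+2\nu\le3\zeta$ by (8).

For (b), expand $\psi=W-w$ as $\sum_I\hat\psi(I)\xi^I$ over subsets $I\subseteq[n]\times[M]$. Then $\psi_\xi=\sum_I\hat\psi(I)\xi^I\chi_{\pi(I)}$, where $\pi(I)$ is the set of rows containing an odd number of elements of $I$. Parseval's identity in $\xi$ gives

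$$\mathbb E\,\mu_j[\psi_\xi]^2=\sum_I\hat\psi(I)^2\,\mu_j[\chi_{\pi(I)}]^2\le\zeta^2 .$$

The same bound holds for $\mu_j[s_j\psi_\xi]$. Replacing $z[w_\xi]$ by $Z(\xi)$ changes each of the coordinates $x_j,y_j$ by at most $\mathbf 1_{\rm bad}\nu_\xi$. By (9), each of the $2n$ terms of $\operatorname{err}$ therefore has expectation at most $\zeta+\nu\le2\zeta$. □

**Lemma 3 (Weak Branching).** *We can write $(1+\nu)z_\emptyset=H+\sum_aG_a$, where the sum is finite, each $G_a$ represents a point of $Q_{\gamma,\delta/2}$, and $H\in C$ satisfies $t(H)\le\delta/(8\gamma)$.*

*Proof.* We build a binary tree that reads entries of the tape. A node $v$ is a partial assignment of $|v|$ entries, consisting of the first $m_j(v)$ entries of each row $j$. Let $Z_v\in C$ and $e_v$ be the averages of $Z$ and $\operatorname{err}$ over the tapes extending $v$. Write $t(v)$, $x_j(v)$ and $y_j(v)$ for the coordinates of $Z_v$. An index $j$ is *violated* at $v$ if

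$$y_j(v)>\gamma|x_j(v)|+\tfrac\delta2\,t(v).$$

Starting from the empty assignment, apply at each node the first rule that fits.

1. If $e_v\ge\frac{\delta}{4\gamma}t(v)$, then $v$ is an *error leaf*.
2. If no index is violated, then $v$ is a *good leaf*.
3. If the least violated index $j$ has $m_j(v)=M$, then $v$ is a *$j$-exhausted leaf*.
4. Otherwise, branch on the next entry of the row of the least violated index, giving children $v^+$ and $v^-$.

The tree is finite. The values $Z_v$ and $e_v$ at an internal node are the averages of the values at its children. Hence

$$\sum_{\text{leaves}}2^{-|v|}Z_v=\mathbb E\,Z,\qquad\sum_{\text{leaves}}2^{-|v|}e_v\le4n\zeta .$$

Call $2^{-|v|}t(v)$ the *mass* of a leaf. By rule 1, the error leaves have total mass at most $16n\gamma\zeta/\delta$.

To bound the mass of the exhausted leaves, fix $j$. Put $\varepsilon=1/\gamma$ and $g(v)=y_j(v)-|x_j(v)|\ge0$. This is a concave function of $Z_v$, so every internal node satisfies

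$$\tfrac12\big(g(v^+)+g(v^-)\big)\le g(v). \tag{11}$$

We claim that a node branching on row $j$ satisfies the stronger inequality

$$\tfrac12\big(g(v^+)+g(v^-)\big)\le(1-\varepsilon)\,g(v). \tag{12}$$

The average of $W_\xi$ over the tapes extending $v$ is the product $W_v$ of the factors assigned in $v$. As $W_{v^\pm}=(1\pm hs_j)W_v$ and $s_j^2=1$, we have

$$\mu_j[s_jW_{v^+}]-\mu_j[s_jW_{v^-}]=2h\,\mu_j[W_v].$$

At every node $v'$, the numbers $y_j(v')$ and $x_j(v')$ are within $e_{v'}$ of $\mu_j[W_{v'}]$ and $\mu_j[s_jW_{v'}]$ respectively. Moreover, rule 1 did not apply at $v$ and $j$ is violated there, so $2e_v<\varepsilon\frac\delta2t(v)<\varepsilon y_j(v)$. It follows that

$$\begin{aligned}
\tfrac12\big(|x_j(v^+)|+|x_j(v^-)|\big)
&\ge\tfrac12\big(x_j(v^+)-x_j(v^-)\big)\\
&\ge h\,\mu_j[W_v]-e_v&&\text{since } e_{v^+}+e_{v^-}=2e_v\\
&\ge h\,y_j(v)-2e_v&&\text{since } h\le1\\
&\ge2\varepsilon\,y_j(v)&&\text{since } h\ge3\varepsilon .
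\end{aligned}$$

The left side of (12) is thus at most $(1-2\varepsilon)y_j(v)\le(1-\varepsilon)^2y_j(v)$. Since $j$ is violated, $g(v)\ge(1-\varepsilon)y_j(v)$. This proves (12).

By (11) and (12), the quantity $(1-\varepsilon)^{-m_j(v)}g(v)$ is at least its average over the children of $v$. Therefore

$$\sum_{\text{leaves}}2^{-|v|}(1-\varepsilon)^{-m_j(v)}g(v)\le g(\text{root})\le t(\mathbb E\,Z)\le1+\nu\le2 .$$

A $j$-exhausted leaf has $m_j(v)=M$ and $g(v)\ge(1-\varepsilon)y_j(v)\ge\frac\delta4t(v)$. These leaves therefore have total mass at most $8e^{-M/\gamma}/\delta$. By the choice of $M$, the sum of this bound over all $j$ is at most $\delta/(16\gamma)$.

Let the $G_a$ be the vectors $2^{-|v|}Z_v$ at the good leaves. They have $t>0$ because rule 1 did not apply, so they represent points of $Q_{\gamma,\delta/2}$. Let $H$ be $H_0$ plus the vectors $2^{-|v|}Z_v$ at all other leaves. Then $H\in C$, and by (5)

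$$t(H)\le3\zeta+\frac{16n\gamma\zeta}{\delta}+\frac{\delta}{16\gamma}\le\frac{19n\gamma\zeta}{\delta}+\frac{\delta}{16\gamma}\le\frac{\delta}{8\gamma}.\qquad\square$$

It remains to absorb the remainder $H$, so that the containment in the convex hull is exact.

*Proof of Theorem 3.* The first inclusion is Theorem 1. The size bound follows from Lemma 1 and $D\le(e\gamma)^r$, and it includes the variables used to express integer coefficients.

For the second inclusion, take the decomposition of Lemma 3. Put $\tau=\sum_at(G_a)=1+\nu-t(H)\ge1/2$, and define

$$G_a'=G_a+\frac{t(G_a)}{\tau}H\in C .$$

Then $\sum_aG_a'=(1+\nu)z_\emptyset$. Since $|x_j(H)|\le y_j(H)\le t(H)$, we have

$$y_j(G_a')-\gamma|x_j(G_a')|\le\Big(\frac\delta2+2(1+\gamma)\frac{\delta}{8\gamma}\Big)t(G_a)\le\delta\,t(G_a').$$

Each $G_a'$ thus represents a point of $Q_{\gamma,\delta}$, and $(x,y)$ is a convex combination of these points. □

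### 4.3 Results on Interval Systems

**Theorem 4 (Safe and Tight Programs for Interval Systems).** *Consider a bounded interval system, and let $8\le\gamma\le n$ and $0<\delta\le1$. There is a safe program of size $(md)^{O(1)}\gamma^{O((n/\gamma)\log(n/\delta))}$ with*

$$P\subseteq\operatorname{conv}\Big\{x: Ax\le b+\beta+\gamma\Delta|x|+\delta\sum_{j\le n}\Delta_jU_j\Big\}.$$

*In particular, if $\kappa<\infty$, there is a $\gamma$-tight safe program of size*

$$(md)^{O(1)}\exp\Big(O\Big(\frac n\gamma\,\log\gamma\,\log(n\kappa)\Big)\Big).$$

*Proof.* Round $\gamma$ down to an integer, and add the inequalities $y_j\le U_j$ to (1). Dividing $x_j$ and $y_j$ by $U_j$ puts $Q$ in the form required by Theorem 3. This scaling commutes with the constraints (2), (3) and (6), so it is only needed in the analysis and causes no rounding.

Theorem 3 expresses every admitted point as a convex combination of points of $Q$ with $y_j\le\gamma|x_j|+\delta U_j$. Substituting this bound in (1) gives the first claim. For $\delta=1/\kappa$, the last term is at most $\beta$. The second claim follows because $2\beta\le\gamma\beta$. □

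Theorem 3 makes no assumption on the signs of the coefficients of $y$, so it also applies beyond interval systems. Bounded complementarity constraints $p_j,q_j\ge0$, $p_jq_j=0$ are covered by taking $x_j=p_j-q_j$ and $y_j=p_j+q_j$. For a mixed 0–1 program with $n$ binary variables $v_j$, take $x_j=2v_j-1$, $y_j=1$ and $\delta=1/2$. The resulting program implies every cut that is valid for the $2^n$-term disjunction $|v_j-\frac12|\ge\frac1{4\gamma}$, $j\le n$.

## 5 Lower Bounds for Safe Linear Programs

The bounds of this section hold even if the programs may use arbitrary real coefficients.

### 5.1 Programs with New Variables

We use two published results.

- **Factorization** (Yannakakis [18]; see also [8, Theorem 1]). Let $P$ be the projection of a polyhedron with $\sigma$ inequalities. For finitely many points $p_J\in P$ and affine functions $f_I$ that are nonnegative on $P$, the matrix $(f_I(p_J))$ has nonnegative rank at most $\sigma+1$.
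- **Shifted unique disjointness** (Braun, Fiorini, Pokutta and Steurer [8]). Consider a nonnegative matrix indexed by pairs of subsets $I,J\subseteq[N]$, with entry $2$ when $I\cap J=\emptyset$ and entry $1$ when $|I\cap J|=1$. Its nonnegative rank is $2^{\Omega(N)}$.

**Theorem 5 (Size of Tight Programs).** *There is an absolute constant $c>0$ with the following property. Let $1\le\gamma\le cn$ and $k=n/\gamma$. There is a bounded interval system with at most $n$ uncertain variables, with $m,d=O(n^2)$ and $\kappa\le n^2$, for which every $\gamma$-tight safe program has at least $2^{ck/\log k}$ inequalities. Its endpoints are dyadic numbers with $O(\log n)$ bits.*

*Proof.* Let $N\ge2$ be chosen below. Let $l$ be the least integer with $2^l\ge2N^2$, and let $G$ be the power of two with $\gamma<G\le2\gamma$. Take variables $v_1,\dots,v_N\in[0,1]$. For $a<a'$, take a variable $V_{aa'}\in[0,1]$ with $V_{aa'}\ge v_a+v_{a'}-1$.

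We first force each $v_a$ close to $0$ or $1$. For each $w\in\{2^{-2},\dots,2^{-l}\}$, consider the centers $w(1+i/G)$ and $1-w(1+i/G)$, where $0\le i\le G$. For each $a$, each $w$, and each of its centers $\theta$, add a variable $x\in[-1,1]$ with the constraints

$$x=v_a-\theta,\qquad[-1,1]\,x\le[-w-w/G,\ -w].$$

In $\Sigma_1$, the interval row says that $|v_a-\theta|\ge w$, which holds when $v_a\in\{0,1\}$. So for each $J\subseteq[N]$, there is a point $p_J\in\Sigma_1$ with $v=\mathbf 1_J$ and $V_{aa'}=v_av_{a'}$.

The right-hand side of the interval row has radius $w/(2G)$. In $\Sigma_\gamma$, the row therefore implies $\gamma|x|\ge w-\gamma w/(2G)>w/2$, and hence $|v_a-\theta|>w/(2G)$. Every number in $[w,2w]$ or $[1-2w,1-w]$ is within $w/(2G)$ of a center. Consequently, every point of $\Sigma_\gamma$ satisfies $\|v-\mathbf 1_J\|_\infty\le2^{-l}$ for some $J$. It then also satisfies $V_{aa'}\ge\mathbf 1_J(a)\mathbf 1_J(a')-2^{1-l}$.

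For $I\subseteq[N]$, define

$$f_I=2-\sum_{a\in I}v_a+2\sum_{a<a',\ a,a'\in I}V_{aa'} .$$

Then $f_I(p_J)=1+(1-|I\cap J|)^2$. On $\Sigma_\gamma$, the estimates above give

$$f_I\ge1-N2^{-l}-2N(N-1)2^{-l}\ge1-2N^22^{-l}\ge0 .$$

The projection of a $\gamma$-tight safe program thus contains all the $p_J$ and satisfies all the inequalities $f_I\ge0$. By the two cited results, the program has $2^{\Omega(N)}-1$ inequalities or more.

The number of uncertain variables is $2N(l-1)(G+1)\le6\gamma Nl$. Choose $N$ as large as possible subject to $6\gamma Nl\le n$. As $l=O(\log N)$, this gives $N=\Omega(k/\log k)$. Finally, $\kappa=2G\,2^l\le16\gamma N^2\le n^2$, and there are $O(n+N^2)$ rows and variables. □

The wide intervals $[-1,1]$ are not essential. Multiplying each interval row by a small $u>0$ and adding the equation $x-v_a=-\theta$ gives an equivalent row with the coefficient $[1-u,1+u]$.

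**Corollary 1 (Optimal Size).** *Fix $0<\alpha<1$. Among bounded systems with $m,d,\kappa\le n^3$, the worst-case size of a smallest $n^\alpha$-tight safe program is $\exp(n^{1-\alpha+o(1)})$. Among all systems, polynomial size can guarantee the factor $4n+1$, and it cannot guarantee a factor $o(n/(\log n\log\log n))$.*

*Proof.* The first claim combines Theorems 4 and 5. The second combines Theorems 2 and 5, because $k/\log k=\omega(\log n)$ when $k=\omega(\log n\log\log n)$. □

### 5.2 Programs without New Variables

The last result shows that new variables are necessary. Its proof is a hiding set argument in the sense of Kaibel and Weltge [14].

**Theorem 6 (Size of Tight Programs without New Variables).** *For every $\gamma\ge1$ and every even $N\ge2$, there is a system with $N+1$ variables, $O(N)$ rows, and a single interval coefficient, for which every $\gamma$-tight safe program without new variables has at least $\binom N{N/2}$ inequalities.*

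*Proof.* Take $v\in[0,1]^N$, $x=\sum_av_a-N/2$, and the row $[-1,1]\,x\le-1$. In $\Sigma_\gamma$, this row says that $|x|\ge1/\gamma$. Let $p_J$ be the point with $v=\mathbf 1_J$. If $|J|\ne N/2$, then $p_J\in\Sigma_1$.

If $|J|=N/2$, then $p_J$ is a vertex of the polytope defined by the exact rows and lies outside $\Sigma_\gamma$. It therefore lies outside $\operatorname{conv}\Sigma_\gamma$ and violates some inequality of the program.

For two distinct sets $J,J'$ of size $N/2$, we have $p_J+p_{J'}=p_{J\cup J'}+p_{J\cap J'}$, and both points on the right lie in $\Sigma_1$. No inequality valid for $\Sigma_1$ can be violated by both $p_J$ and $p_{J'}$. So each such set needs its own inequality. □

With new variables, Balas's formulation describes the convex hull of this system exactly in size $O(N)$.

## 6 Conclusion

This paper studied how large a safe linear program must be to approximate an interval system with a given backward error. For bounded systems with polynomial dimensions and uncertainty ratio, and for $8\le\gamma\le n$, the logarithm of the optimal worst-case size is $n/\gamma$ up to polylogarithmic factors. For arbitrary systems, polynomial size achieves the factor $4n+1$, which is optimal up to logarithms. Both upper bounds require new variables, and neither construction incurs rounding errors.

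The sampled programs have large constants, and their tightness is only guaranteed with constant probability. The polylogarithmic gap in the exponent remains open. We also do not know whether the dependence on $\kappa$ in Theorem 4 can be removed.

## References

1. E. Balas. Disjunctive programming: Properties of the convex hull of feasible points. *Discrete Applied Mathematics*, 89:3–44, 1998.
2. K. Ball. The plank problem for symmetric bodies. *Inventiones Mathematicae*, 104:535–543, 1991.
3. B. Barak, P. K. Kothari, and D. Steurer. Quantum entanglement, sum of squares, and the log rank conjecture. In *Proceedings of STOC*, 2017.
4. O. Beaumont. Solving interval linear systems with linear programming techniques. *Linear Algebra and its Applications*, 281:293–309, 1998.
5. A. Ben-Tal and A. Nemirovski. On tractable approximations of uncertain linear matrix inequalities affected by interval uncertainty. *SIAM Journal on Optimization*, 12:811–833, 2002.
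6. A. Blumer, A. Ehrenfeucht, D. Haussler, and M. K. Warmuth. Learnability and the Vapnik–Chervonenkis dimension. *Journal of the ACM*, 36:929–965, 1989.
7. G. Borradaile and P. Van Hentenryck. Safe and tight linear estimators for global optimization. *Mathematical Programming*, 102:495–517, 2005. Interval coefficients are treated in Section 6 of the preprint version.
8. G. Braun, S. Fiorini, S. Pokutta, and D. Steurer. Approximation limits of linear programs (beyond hierarchies). *Mathematics of Operations Research*, 40:756–772, 2015. arXiv:1204.0957.
9. D. P. de Farias and B. Van Roy. On constraint sampling in the linear programming approach to approximate dynamic programming. *Mathematics of Operations Research*, 29:462–478, 2004.
10. R. Eldan. Thin shell implies spectral gap up to polylog via a stochastic localization scheme. *Geometric and Functional Analysis*, 23:532–569, 2013.
11. M. Fiedler, J. Nedoma, J. Ramík, J. Rohn, and K. Zimmermann. *Linear Optimization Problems with Inexact Data*. Springer, 2006.
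12. M. Hladík and D. Hartman. Absolute value linear programming. arXiv:2307.03510, 2023.
13. S. B. Hopkins, T. Schramm, and L. Trevisan. Subexponential LPs approximate Max-Cut. In *Proceedings of FOCS*, 2020. arXiv:1911.10304.
14. V. Kaibel and S. Weltge. Lower bounds on the sizes of integer programs without additional variables. *Mathematical Programming*, 154:407–425, 2015.
15. A. Neumaier and O. Shcherbina. Safe bounds in linear and mixed-integer linear programming. *Mathematical Programming*, 99:283–296, 2004.
16. S. M. Rump. Ill-conditioned matrices are componentwise near to singularity. *SIAM Review*, 41:102–112, 1999.
17. H. D. Sherali and W. P. Adams. A hierarchy of relaxations between the continuous and convex hull representations for zero-one programming problems. *SIAM Journal on Discrete Mathematics*, 3:411–430, 1990.
18. M. Yannakakis. Expressing combinatorial optimization problems by linear programs. *Journal of Computer and System Sciences*, 43:441–466, 1991.
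19. T. Zhang. Plank theorems, Gaussian probabilistic estimates and Rump's 100 Euro conjecture. arXiv:2603.07423, 2026.
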